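# Stable Online Learning for Opportunistic Spectrum Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the restless bandit model of spectrum access, a player senses $K$ of $N$ Markov channels with unknown transition matrices. Weak regret compares the player with a genie who holds the $K$ best channels. Policies for this model are judged by their regret and, in simulations, by the variance of their total reward. We determine how small that variance can be. Our probe-and-track algorithm needs no information about the dynamics and has near-logarithmic regret. Whenever some switching rule beats the genie, its reward variance stays *bounded* for all time, whereas that of earlier algorithms grows linearly. On the remaining instances there is a sharp threshold, given by a series test. With regret $O(\sqrt n\ln n(\ln\ln n)^{3/2})$, no policy improves on the genie's variance on a set of instances of positive measure. With any larger power of $\ln\ln n$, the variance can be made $o(n)$ almost everywhere. Above the threshold, regret $f(n)$ buys variance of order $n^2/f(n)^2$, and this order is optimal.

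## I. Introduction

In a restless multi-armed bandit problem, $N$ arms evolve as Markov chains and a player activates $K$ of them in each time slot. In opportunistic spectrum access, the arms are channels and the total reward is the amount of data delivered. When the chains are unknown, the usual objective is *weak regret*, the expected loss against a genie who always plays the $K$ arms with the largest stationary means.

Dai, Gai and Krishnamachari [1] proposed the CEE algorithm for this problem. Their regret bound without prior knowledge is $O(G(n)\ln n)$, for any non-decreasing divergent $G$. In comparing CEE with RCA [2] and RUCB [3], they used a second criterion, the variance of the reward, as a measure of stability. That comparison was by simulation. It suggests a question: **how stable can an efficient learner be?**

The genie's total reward has variance $\sigma^2n+O(1)$. A policy that rarely leaves the genie's arms inherits this variance, so $\sigma^2n$ looks like the natural limit. We show that whether it is the limit depends on a feature of weak regret, namely that the genie need not be optimal. Call an instance *improvable* if some switching rule earns more than the genie, and *rigid* otherwise. For a regret budget $f$, put
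$$
\rho_k=\frac{f(2^k)}{2^{k/2}},\qquad J(f)=\sum_{k}\frac{\sqrt{\ln\rho_k}}{\rho_k}.
$$
Our results are summarized below.

| Instances | Regret | Best variance guarantee over time |
|---|---|---|
| every improvable instance | negative and linear | $O(1)$ |
| almost every rigid instance | $O(f)$ with $J(f)=\infty$ | $\sigma^2n$, constant included |
| almost every rigid instance | $O(f)$ with $J(f)<\infty$ | order $n^2/f(n)^2$ |

One algorithm achieves the first two rows together, with regret $O(G(n)\ln n)$ on all instances. Given a budget with $J(f)<\infty$, it achieves the first and third rows together. The scenario simulated in [1] is improvable, so the linear variance of the algorithms tested there can be avoided altogether, while earning more than the genie.

Section II reviews related work and Section III defines the model. Section IV presents and analyzes the algorithm. Section V proves the lower bounds, Section VI works out the scenario of [1], and Section VII concludes.

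## II. Related Work

Logarithmic weak regret under prior bounds on the dynamics was obtained in [2], [3]. Near-logarithmic regret without such bounds appears in [1], [3]. We borrow from [3] the idea of a deterministic exploration schedule with a slowly diverging factor. Hira *et al.* [4] recently proved a super-logarithmic lower bound for rarely switching algorithms when states are unobservable. Ortner *et al.* [5] studied regret against the best switching policy, and Grünewälder and Khaleghi [6] discussed how switching biases sample means. These guarantees concern regret and do not limit the variance of the total reward.

Several other notions of stability have been studied. Vakili *et al.* [7] distinguish per-round, empirical and total-reward variance. Fan and Glynn [8] prove central limit theorems for the pseudo-regret of two standard algorithms. The closest trade-off is that of Chen and Lu [9], refined by Wang, Ye and Zhong [10]. It relates worst-case regret to the worst-case standard deviation of the *number of plays* for i.i.d. arms. We study the reward itself, instance by instance, and our algorithm lets the number of plays fluctuate in order to steady the reward.

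With a known model, Mannor and Tsitsiklis [11] showed the value of policies that depend on accumulated reward. Steering service by the shortfall from a target is the idea of debt-based scheduling [12]. Our Theorem 4 is in the spirit of the drift argument of Berry and Gallager [13].

On the statistical side, we use the Cramér–Rao and Hammersley–Chapman–Robbins inequalities [14], [15]. Derumigny and Schmidt-Hieber [16] use inequalities of this type for bias–variance trade-offs. Le Cam [17] proved that superefficiency is confined to a null set. That theorem does not apply here, because the reward may carry a bias much larger than its standard deviation. Theorem 3 finds exactly how large a bias can be tolerated. Testing an enumerated list of hypotheses with shrinking confidence sets goes back to Cover [18], and rounding an estimate to make it reproducible is used in [19].

## III. Problem Formulation

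Let $1\le K<N$. Arm $i$ has a known finite state space $S^i$ and known rewards $r^i_x\in[0,1]$, which are not all equal. An *instance* $\nu=(P_1,\dots,P_N)$ consists of irreducible aperiodic transition matrices, unknown to the player. Reversibility is not assumed.

The joint state $X_t=(X^i_t)_i$ starts from a fixed law that does not depend on $\nu$. The arms move independently, and arm $i$ follows $P_i$ **whether or not it is played**. This is the case simulated in [1], where sensing does not affect the primary users. In slot $t\ge1$ the player selects a $K$-set of arms, possibly at random, observes their states and collects their rewards.

Let $\pi^i$ be the stationary law of arm $i$, and put $\mu^i=\sum_x\pi^i_xr^i_x$ and $\mu^*=\max_{|A|=K}\sum_{i\in A}\mu^i$. As in [1], the maximizing set $A^*$ of the true instance is assumed unique. If $R(n)$ is the total reward in the first $n$ slots, the two criteria are
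$$
\mathrm{Reg}(n)=n\mu^*-\mathbb E R(n),\qquad V(n)=\mathrm{Var}\,R(n).
$$

The genie's reward $R^*(n)$ has mean $n\mu^*+O(1)$ and variance $\sigma^2n+O(1)$, and it obeys the central limit theorem. Let $T(n)$ count the slots in which a policy does not play $A^*$, so that $|R(n)-R^*(n)|\le KT(n)$. If $\mathbb ET(n)=o(\sqrt n)$, then Fatou's lemma gives $\liminf V(n)/n\ge\sigma^2$. The policies of [1]–[3] are designed to keep $\mathbb ET(n)$ far smaller than this.

A *routine* $\tau$ is a deterministic rule for $H$ consecutive slots, where $H$ is a power of two. It uses only observations made within those slots. Its *gain* $g(\tau)$ is its expected reward per slot when the chain is stationary. An instance is *improvable* if $g(\tau)>\mu^*$ for some routine, and *rigid* otherwise.

On a rigid instance started from stationarity, no policy earns more than $m\mu^*$ on average in $m$ slots. Otherwise we could fix its random choices and pad it with plays of $A^*$ to obtain a routine with gain above $\mu^*$. A sufficient condition for rigidity, which defines an open set, is
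$$
\min_x (P_ir^i)(x)>\max_y(P_jr^j)(y)\qquad(i\in A^*,\ j\notin A^*).\tag{1}
$$

A *budget* is a function $f$ such that $\rho(n)=f(n)/\sqrt n$ is non-decreasing and at least $e$, while $f(n)/n$ is non-increasing and tends to zero. Write $f_k=f(2^k)$ and $\rho_k=\rho(2^k)$. Then
$$
\sqrt2f_k\le f_{k+1}\le2f_k .
$$

An instance is *positive* if all its transition probabilities are positive. "Almost every" refers to Lebesgue measure on the transition matrices, so almost every instance is positive. Constants $c,C>0$ may depend on the instance but not on time, and may change from line to line.

We will use the exponential family of Markov chains.

**Fact 1** ([20], [21]). *Fix a nonempty set $A$ of arms and a positive instance $\nu$. For $i\in A$, let $\lambda_i(\theta)$ and $v^i_\theta$ be the Perron root and normalized right Perron vector of the matrix $P_i(x,y)e^{\theta r^i_y}$. Define $\nu_\theta$ by replacing each such $P_i$ with*
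$$
P_i(x,y)\,e^{\theta r^i_y}\,\frac{v^i_\theta(y)}{\lambda_i(\theta)\,v^i_\theta(x)} .
$$
*These objects are smooth in $(\theta,\nu)$, and $(\nu_\theta)_{\theta'}=\nu_{\theta+\theta'}$. Put $\Lambda=\sum_{i\in A}\ln\lambda_i$. Under $\nu_\theta$, the reward of $A$ has stationary mean $\Lambda'(\theta)$ and asymptotic variance $\Lambda''(\theta)>0$.*

This gives a test for null sets:

$(*)$ *A Borel set $E$ of positive instances is null if $\{\theta:\nu_\theta\in E\}$ is null for every $\nu$.*

Indeed, by Fubini's theorem $\{\nu:\nu_\theta\in E\}$ is null for some $\theta$, and $\nu\mapsto\nu_\theta$ is a diffeomorphism. Since $\Lambda''>0$, it follows that instances with tied means form a null set. So do the instances whose $\mu^*$ lies in a given null subset of $\mathbb R$.

## IV. Analysis of Achievable Variance

### A. The Probe-and-Track Algorithm

The algorithm chooses a target curve for the total reward. It runs a fast routine when it is behind the target and a slow routine when it is ahead. The main difficulty is that a target estimated from data is itself random. We therefore draw the target from a discrete family, in such a way that it is non-random with high probability.

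Fix a non-decreasing divergent function $G\ge1$, and fix $k_0$ such that $2^k/k\ge4N$ for $k\ge k_0$. The notation is as follows.

- *Epoch $k$* consists of slots $2^k+1,\dots,2^{k+1}$.
- A *probe* lasts $2N$ slots. Arm $i$ is among the arms played in its slots $2i-1$ and $2i$, which reveals a pair of consecutive states.
- Epoch $k\ge k_0$ has $h_k$ probes, where $h_k$ is the largest power of two not exceeding $\min\{k,G(2^k)\}$. They begin right after the times $2^k+j2^k/h_k$, for $0\le j<h_k$.
- $m_k$ is the number of probes in epochs $\lceil k/2\rceil,\dots,k-1$, and $\hat p^i_k(x,y)$ is the frequency of the pair $(x,y)$ for arm $i$ in those probes.
- $\mathcal C_k$ is the set of instances whose probabilities $\pi^i_xP_i(x,y)$ are all within $\epsilon_k=(k/m_k)^{1/4}$ of $\hat p^i_k(x,y)$.
- $\hat A_k$ is a set of $K$ arms with the largest values of $\sum_{x,y}r^i_x\hat p^i_k(x,y)$.
- $(\tau_j,a_j)_{j\ge1}$ lists all pairs of a routine and a rational number. A pair is *valid* for an instance if $\mu^*<a_j<g(\tau_j)$. It is *certified* in epoch $k$ if $j\le k$, its routine has length at most $2^k$, and it is valid for every instance in $\mathcal C_k$.

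When a budget $f$ is supplied, let $\hat\mu_j$ be the player's average reward over the odd slots of epoch $j-2$, and put
$$
\hat D_j=f_j\big(\lfloor 2^j\hat\mu_j/f_j\rfloor-4\big).
$$

**Algorithm 1: Probe and Track (PT)**

*Initialization.* Before epoch $2k_0$, carry out the scheduled probes and otherwise play a fixed set.

*Main loop.* In each epoch $k\ge2k_0$:

1. If some pair is certified, take the first one, $(\tau,a)$. Set $\tau^+=\tau$ and $D(t)=at$. Let $\tau^-$ be the routine of the same length $H$ that always plays $\hat A_k$.
2. If no pair is certified and there is no budget, play $\hat A_k$ outside the probes and go to the next epoch.
3. If no pair is certified and there is a budget, set $H=2$. Let $\tau^+$ play $\hat A_k$ twice. Let $\tau^-$ play $\hat A_k$ and then a different set, a fixed function of $\hat A_k$. Let $D$ be linear on $[2^k,2^{k+1}]$, with end values $\hat D_k$ and $\hat D_{k+1}$.
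4. Divide the epoch into *steps* of $H$ slots. In a step that meets a probe, carry out the probe and play $\hat A_k$ in the other slots. In any other step, beginning after time $t$, run $\tau^+$ if $R(t)<D(t)$ and $\tau^-$ otherwise.

In line 3 both routines play $\hat A_k$ in odd slots. This keeps the steering from biasing $\hat\mu_j$.

### B. Variance Analysis without a Budget

**Theorem 1.** *Run PT without a budget.*

*(a) On every improvable instance there is a constant $a>\mu^*$ such that*
$$
\sup_n\mathbb E\,(R(n)-an)^2<\infty .
$$
*In particular, $V(n)=O(1)$ and $\mathrm{Reg}(n)=-(a-\mu^*)n+O(1)$.*

*(b) On every rigid instance, $\mathrm{Reg}(n)=O(G(n)\ln n)$ and $V(n)=\sigma^2n+o(n)$.*

The proof rests on three lemmas. Call a sequence *negligible* if it is $O(2^{-pk})$ for every $p$.

**Lemma 1.** *The sequence $\mathbb P(\nu\notin\mathcal C_k)$ is negligible. For all large $k$, on the event $\{\nu\in\mathcal C_k\}$, we have $\hat A_k=A^*$. On the same event, no pair is certified if $\nu$ is rigid, and the first certified pair is the first valid pair if $\nu$ is improvable.*

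*Proof.* We have $m_k/k\to\infty$ and $m_k\le k^2$. Hence $\epsilon_k\to0$ and $\epsilon_k\ge k^{-1/4}$.

The probes used for $\hat p^i_k$ begin after time $2^{k/2}$, and their starting times are at least $2^{k/2}/k$ apart. By geometric ergodicity, for large $k$ the probability of seeing $(x,y)$ in one of them, given the earlier ones, is within $\epsilon_k/2$ of $\pi^i_xP_i(x,y)$. The Azuma–Hoeffding inequality and a union bound give
$$
\mathbb P(\nu\notin\mathcal C_k)\le C\exp(-m_k\epsilon_k^2/2)=C\exp\!\big(-\tfrac k2\sqrt{m_k/k}\big),
$$
which is negligible.

If $\nu\in\mathcal C_k$, no pair that is invalid for $\nu$ can be certified. Also, every member of $\mathcal C_k$ then has pair probabilities within $2\epsilon_k$ of those of $\nu$. Near $\nu$, the means and each fixed gain $g(\tau)$ are continuous functions of the pair probabilities. So for large $k$ we have $\hat A_k=A^*$, and the first valid pair, if there is one, is certified. ∎

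**Lemma 2.** *Fix a function of $H$ consecutive joint states. For $t$ a multiple of $H$, let $\xi(t)$ be its sum over the first $t/H$ blocks of $H$ slots, minus $t/H$ times its stationary mean. With $n$ and $s$ ranging over multiples of $H$, and for $x\ge0$, $m\ge1$ and $0<\delta\le1$,*
$$
\mathbb P\Big(\max_{0\le n-s\le m}|\xi(n)-\xi(s)|>C+x\Big)\le2e^{-cx^2/m},\tag{2}
$$
$$
\mathbb E\Big(\max_{s\le n}\big\{|\xi(n)-\xi(s)|-\delta(n-s)\big\}\Big)^2\le C\delta^{-2}.\tag{3}
$$

*Proof.* The blocks form an irreducible finite Markov chain. By the Poisson equation, $\xi$ is a martingale with bounded increments plus a bounded term. Apply the maximal Azuma–Hoeffding inequality from the left end of the window and use the triangle inequality. This gives (2).

For (3), let $x\ge1$ and $m=x/\delta$. If the maximum exceeds $C+x$, then for some $j\ge1$ there is an $s$ with $(j-1)m\le n-s\le jm$ and $|\xi(n)-\xi(s)|>C+jx$. By (2), this has probability at most
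$$
\min\Big\{1,\sum_{j\ge1}2e^{-cj\delta x}\Big\}\le4e^{-c\delta x}.
$$
The maximum is nonnegative, so integrating this tail proves (3). ∎

For the next lemma, suppose that the instance is improvable or that a budget is supplied. Let $2^k<n\le2^{k+1}$ with $k$ large, and put
$$
s_0=2^{\lfloor k/2\rfloor},\qquad \eta_k=k2^{-k/2},\qquad
\mathcal E_k=\{\nu\in\mathcal C_j\text{ for }\lfloor k/2\rfloor-2\le j\le k\}.
$$
By Lemma 1, $\mathbb P(\mathcal E_k^c)$ is negligible. On $\mathcal E_k$, PT uses the same non-random routines $\tau^\pm$ throughout $(s_0,n]$.

Let $g^\pm$ be their gains, and let $\xi^\pm$ be the processes of Lemma 2 for their rewards. These processes are defined whether or not the routines are run, because the states do not depend on the plays. We take $n$ to be a multiple of $H$, since rounding $n$ changes $R(n)$ by $O(1)$. Finally, put $\tilde D(s)=D(s)$ for $s>s_0$, and $\tilde D(s_0)=R(s_0)$.

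**Lemma 3.** *On $\mathcal E_k$ there are step boundaries $s,s'\in[s_0,n]$ such that*
$$
\begin{aligned}
R(n)&\ge\tilde D(s)+(g^+-C\eta_k)(n-s)+\xi^+(n)-\xi^+(s)-C,\\
R(n)&\le\tilde D(s')+(g^-+C\eta_k)(n-s')+\xi^-(n)-\xi^-(s')+C.
\end{aligned}\tag{4}
$$
*Now let $y$ and $\delta\in(0,1]$ be non-random, possibly depending on $n$, with $\eta_k/\delta\to0$. Suppose that on an event $\mathcal B\subseteq\mathcal E_k$, every step boundary $s\in[s_0,n]$ satisfies*
$$
(g^-+\delta)(n-s)\le y-\tilde D(s)\le(g^+-\delta)(n-s).\tag{5}
$$
*Then $\mathbb E[(R(n)-y)^2;\mathcal B]=O(\delta^{-2})$.*

*Proof.* After $s_0$, probes start at least $1/\eta_k$ apart. Hence at most $C(1+\eta_k(n-s))$ steps in $(s,n]$ meet a probe.

Let $s$ be the last boundary in $(s_0,n]$ with $R(s)\ge D(s)$, or $s_0$ if there is none. Then $R(s)\ge\tilde D(s)$. Every step in $(s,n]$ runs $\tau^+$, except possibly the first one and those that meet a probe. Each exception changes the reward by at most $KH$. This proves the first line of (4). The second follows in the same way from the last boundary with $R(s')<D(s')$.

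For large $k$ we have $C\eta_k\le\delta/2$. Substituting (5) into (4) then bounds $|R(n)-y|$ on $\mathcal B$ by a constant plus the two maxima in (3) for $\xi^\pm$, taken with $\delta/2$. ∎

*Proof of Theorem 1.* (a) Let $(\tau,a)$ be the first valid pair, so that $g^-=\mu^*<a<g^+$. Take
$$
y=an,\qquad \delta=\tfrac12\min\{1,\ a-\mu^*,\ g^+-a\},\qquad \mathcal B=\mathcal E_k .
$$
For $s>s_0$ we have $y-\tilde D(s)=a(n-s)$. For $s=s_0$, the ratio $(y-R(s_0))/(n-s_0)$ is $a+O(2^{-k/2})$. Thus (5) holds for large $k$, and Lemma 3 bounds the second moment on $\mathcal E_k$ by a constant. The complement contributes $O(n^2)\mathbb P(\mathcal E_k^c)$, which tends to zero.

(b) By Lemma 1,
$$
T(n)\le C+2N\sum_{j\le k}h_j+\sum_{j\le k}2^j\mathbf 1\{\nu\notin\mathcal C_j\}.
$$
The last sum is bounded in $L^2$. Therefore
$$
\|R(n)-R^*(n)\|_2=O(\min\{G(n),\ln n\}\ln n),
$$
and both claims follow. ∎

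### C. Variance Analysis with a Budget

On a rigid instance there is no room for a target above the genie. With a budget, PT places the target about $f(n)$ below the genie, on a grid of spacing $f(n)$.

**Theorem 2.** *Run PT with a budget $f$ such that $J(f)<\infty$. Theorem 1(a) remains true. On every rigid instance, $|\mathrm{Reg}(n)|=O(f(n))$. On almost every rigid instance,*
$$
V(n)=O\big(n^2/f(n)^2\big)=o(n).
$$

*Proof.* The proof of Theorem 1(a) is unchanged. Let the instance be rigid, so that $g^+=\mu^*>g^-$. Put $\delta_k=f_k/2^k$, which tends to zero. The sequence $1/\rho_k$ is monotone and summable, so $\eta_k/\delta_k=k/\rho_k\to0$.

*Step 1: regret.* Let $\xi^o$ be the process of Lemma 2 for the reward of $A^*$ in odd slots, and let
$$
\Xi_k=\max_{t\le2^{k+1}}\big(|\xi^+(t)|+|\xi^-(t)|+|\xi^o(t)|\big).
$$
By (2), $\Xi_k/2^{k/2}$ has a sub-Gaussian tail, uniformly in $k$.

On $\mathcal E_k$, and for $\lfloor k/2\rfloor\le j\le k+1$, the player holds $A^*$ in all odd slots of epoch $j-2$ outside the probes. Hence, for a suitable constant $C$,
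$$
2^j|\hat\mu_j-\mu^*|\le\Delta_k:=C(\Xi_k+2^{k/2}).\tag{6}
$$
Define the deficit $d(s)=s\mu^*-\tilde D(s)$. Enlarging $C$ if necessary, we have $|d(s_0)|\le\Delta_k$. By (6) and the definition of $\hat D_j$,
$$
4f_j-\Delta_k\le 2^j\mu^*-\hat D_j\le5f_j+\Delta_k.\tag{7}
$$
By linear interpolation, $|d(s)|\le5f_{k+1}+\Delta_k$ on $[s_0,n]$. Since $\eta_kn=O(f_k)$, the two lines of (4) give $|R(n)-n\mu^*|\le C(f_k+\Xi_k)$ on $\mathcal E_k$. Therefore
$$
\|R(n)-n\mu^*\|_4=O(f_k),\tag{8}
$$
which proves the regret bound.

*Step 2: the target is rarely random.* For fixed $B$, the set of $u\in[0,K]$ satisfying
$$
\mathrm{dist}(2^ju,f_j\mathbb Z)\le B\sqrt{2^j\ln\rho_j}
$$
has measure $O(\sqrt{\ln\rho_j}/\rho_j)$. These measures are summable because $J(f)<\infty$. By the Borel–Cantelli lemma and $(*)$, almost every instance satisfies
$$
\frac{\mathrm{dist}(2^j\mu^*,f_j\mathbb Z)}{\sqrt{2^j\ln\rho_j}}\to\infty .\tag{9}
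$$

Fix such an instance and let
$$
\mathcal B=\mathcal E_k\cap\{\Delta_k\le B\sqrt{2^k\ln\rho_k}\}.
$$
The sub-Gaussian tail allows us to choose the constant $B$ so that $\mathbb P(\mathcal B^c)=O(\rho_k^{-8})$. On $\mathcal B$, for large $k$, (6) and (9) give
$$
\hat D_j=f_j(\lfloor2^j\mu^*/f_j\rfloor-4)\qquad(j=k-1,k,k+1).
$$
So on $\mathcal B$ the target agrees on $[2^{k-1},2^{k+1}]$ with a non-random function. Let $y$ be the value of that function at $n$.

*Step 3: tracking.* On $\mathcal B$ we have $4f_j\le d(2^j)\le5f_j$ for these three values of $j$. Since $\sqrt2f_j\le f_{j+1}\le2f_j$, the slope of $d$ on $[2^{k-1},2^{k+1}]$ lies between $0.6\delta_k$ and $9\delta_k$.

Now let $s_0\le s<2^{k-1}$. By (7),
$$
-\Delta_k\le d(s)\le5f_{k-1}+\Delta_k,
$$
and $\Delta_k=o(f_k)$ on $\mathcal B$. Also $4f_k\le d(n)\le10f_k$. For large $k$, therefore, $0.4f_k\le d(n)-d(s)\le11f_k$, while $2^{k-1}\le n-s\le2^{k+1}$.

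In both ranges of $s$ we obtain
$$
\tfrac15\delta_k(n-s)\le d(n)-d(s)\le22\,\delta_k(n-s).
$$
Since $y-\tilde D(s)=\mu^*(n-s)-(d(n)-d(s))$, condition (5) holds with $\delta=\delta_k/5$ for large $k$. Lemma 3 gives
$$
\mathbb E[(R(n)-y)^2;\mathcal B]=O(\delta_k^{-2}).
$$
On the complement, we use (8), the bound $|y-n\mu^*|\le10f_k$, and the Cauchy–Schwarz inequality:
$$
\mathbb E[(R(n)-y)^2;\mathcal B^c]\le\|R(n)-y\|_4^2\,\mathbb P(\mathcal B^c)^{1/2}=O(f_k^2\rho_k^{-4})=O(\delta_k^{-2}).
$$
Hence $V(n)=O(\delta_k^{-2})=O(n^2/f(n)^2)$. ∎

**Remark.** A player who knows $\nu$ can omit the probes and use $\hat\mu_j=\mu^*$. Step 2 is then unnecessary, and the same bounds hold on every rigid instance as soon as $\rho(n)\to\infty$. So the condition $J(f)<\infty$ is a cost of learning. We show next that it cannot be avoided.

## V. Analysis of Lower Bounds

### A. The Variance Floor

**Theorem 3.** *Let $f$ be a budget with $J(f)=\infty$. For any policy, the instances on which both*
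$$
|\mathrm{Reg}(n)|=O(f(n))\qquad\text{and}\qquad\limsup_{n\to\infty}V(n)/n<\sigma^2
$$
*hold form a null set.*

The idea is that low variance forces the regret to increase along the curves of Fact 1. The regret must then fall again across the gaps of the low-variance set. Those gaps have finite total length, which limits how much they can absorb.

*Proof.* Fix a $K$-set $A$, a rational $\epsilon\in(0,1)$, and integers $B,n_0$. Let $\mu_A$ and $\sigma_A^2$ be the mean and asymptotic variance of the reward of $A$. Let $E$ be the set of positive instances such that, for all $n\ge n_0$,
$$
|n\mu_A-\mathbb ER(n)|\le Bf(n),\qquad V(n)\le(1-\epsilon)^2\sigma_A^2n.\tag{10}
$$
This set is relatively closed. Up to a null set, countably many such sets cover the set in the theorem. By $(*)$, it suffices to show that the compact set
$$
F=\{\theta\in[-\Theta,\Theta]:\nu_\theta\in E\}
$$
has measure $|F|=0$ for each $\nu$ and $\Theta$. Suppose that $|F|>0$. Put
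$$
M_n(\theta)=\mathbb E_\theta R(n),\qquad z_n(\theta)=n\Lambda'(\theta)-M_n(\theta).
$$

*Step 1: $z_n$ increases on $F$.* The reward $R(n)$ is a function of $X_0,\dots,X_n$ and the player's random seed. The law of these variables under $\nu_\theta$ has density
$$
L_\theta=\exp\{\theta S_n-n\Lambda(\theta)+u_\theta(X_n)-u_\theta(X_0)\}
$$
with respect to their law under $\nu$. Here $S_n$ is the total reward of $A$, and $u_\theta(x)=\sum_{i\in A}\ln v^i_\theta(x^i)$.

The Fisher information is $-\mathbb E_\theta\,\partial_\theta^2\ln L_\theta=n\Lambda''(\theta)+O(1)$, uniformly on compact sets. The Cramér–Rao inequality and (10) give $M_n'\le(1-\epsilon)n\Lambda''+O(1)$ on $F$. So for large $n$,
$$
z_n'(\theta)\ge cn\qquad(\theta\in F).\tag{11}
$$

*Step 2: the fall across one gap.* A *gap* is a bounded component $(\alpha,\beta)$ of $\mathbb R\setminus F$. Write $w=\beta-\alpha$ for its length.

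The second differences of $\Lambda$ and $u_\theta$ with increment $w$ are $O(w^2)$. Hence $L_\beta^2/L_\alpha\le e^{C_1nw^2}L_{\alpha+2w}$ for a fixed constant $C_1$. Integrating,
$$
\mathbb E_\alpha(L_\beta/L_\alpha-1)^2\le e^{C_1nw^2}-1.
$$
Now $M_n(\beta)-M_n(\alpha)$ is the covariance under $\nu_\alpha$ of $R(n)$ and $L_\beta/L_\alpha$. Both endpoints of the gap belong to $F$, and $\Lambda'$ is increasing. The Cauchy–Schwarz inequality and (10) therefore give
$$
z_n(\alpha)-z_n(\beta)\le\min\Big\{C\sqrt{n\,(e^{C_1nw^2}-1)},\ 2Bf(n)\Big\}.\tag{12}
$$

*Step 3: counting gaps.* Integrate $z_n'$ from $\min F$ to $\max F$. By (10) and (11),
$$
cn|F|\le2Bf(n)+\sum_{\text{gaps}}\big(z_n(\alpha)-z_n(\beta)\big).\tag{13}
$$
Write $\rho=\rho(n)$, $x_n=n^{-1/2}$ and $\ell_n=\sqrt{\ln\rho/(C_1n)}$. Let $\mathcal N(x)$ count the gaps longer than $x$. By (12):

- A gap with $w\le x_n$ contributes at most $Cnw$. All such gaps contribute $o(n)$ together, because the gap lengths are summable.
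- A gap with $x_n<w\le\ell_n$ contributes at most $C\sqrt{n\rho}$.
- Every other gap has $w>\ell_n$ and contributes at most $2B\rho\sqrt n$.

Since $f(n)=o(n)$ and $|F|>0$, inequality (13) yields, for large $n$,
$$
c\le\sqrt\rho\;x_n\mathcal N(x_n)+\rho\,x_n\mathcal N(\ell_n).
$$
Multiply by $\sqrt{\ln\rho}/\rho$ to obtain
$$
c\,\frac{\sqrt{\ln\rho}}{\rho}\le x_n\mathcal N(x_n)+\sqrt{C_1}\,\ell_n\mathcal N(\ell_n).\tag{14}
$$

Along $n=2^k$, both $x_n$ and $\ell_n$ shrink by a factor of at most $0.9$ at each step. For $\ell_n$, this follows from $e\le\rho(n)\le\rho(2n)\le\sqrt2\rho(n)$. Any positive sequence $y_k$ with $y_{k+1}\le0.9y_k$ satisfies
$$
\sum_ky_k\mathcal N(y_k)=\sum_{\text{gaps}}\ \sum_{k:\,y_k<w}y_k\le10\sum_{\text{gaps}}w\le20\,\Theta .
$$
Summing (14) over $n=2^k$ now gives $J(f)<\infty$, a contradiction. ∎

### B. The Regret–Variance Product

The next bound holds even for a player who knows the instance. Put
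$$
\Sigma(n)=1+\max_{t\le n}\sqrt{V(t)} .
$$

**Theorem 4.** *For every positive rigid instance there are constants $c,C_0>0$ such that every policy satisfies $\mathrm{Reg}(n)\ge-C_0$ and, for all large $n$,*
$$
\Sigma(n)\,\big(\Sigma(n)+\mathrm{Reg}(n)+C_0\big)\ge cn .\tag{15}
$$
*In particular, if $\mathrm{Reg}(n)=O(f(n))$ for a budget $f$, then $\limsup V(n)f(n)^2/n^2>0$.*

*Proof.* Suppose that the current joint state has law $q$. Let $U_m(q)$ be the largest expected reward over the next $m$ slots, minus $m\mu^*$. We first show that $|U_m(q)|\le C_0$ for all $m$ and $q$.

Playing $A^*$ gives the lower bound. For the upper bound, positivity lets us realize each transition of the joint chain as a fresh stationary draw with some fixed probability $\kappa>0$, and as a draw from a residual kernel otherwise. Condition on the time of the first fresh draw and on everything before it. From that time on the chain is stationary, so rigidity limits the expected reward to $\mu^*$ per slot. The earlier slots contribute at most $K/\kappa$ on average. This proves the claim, and also that $\mathrm{Reg}(n)\ge-C_0$.

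Fix $n$, and let $q_t$ be the law of $X_t$ given the player's history. By Bellman's inequality,
$$
W_t=R(t)-t\mu^*+U_{n-t}(q_t),\qquad 0\le t\le n,
$$
is a supermartingale under any policy.

Let $\underline r=\max_{|A|=K}\sum_{i\in A}\min_xr^i_x$. No arm has constant rewards, so $\underline r<\mu^*$. Choose $m$ with $m(\mu^*-\underline r)\ge2C_0+1$. Whatever the past, with probability at least some $p>0$ all arms occupy their lowest-reward states for the next $m$ slots. In that case $W$ falls by at least $1$.

Put
$$
Z_j=W_{jm}-\mathbb EW_{jm},\qquad \omega_j=W_{(j+1)m}-W_{jm},\qquad\gamma_j=-\mathbb E\omega_j\ge0,
$$
so that $Z_{j+1}=Z_j+\omega_j+\gamma_j$. Let $b=2(\Sigma(n)+C_0)$. Then $\|Z_j\|_2\le b/2$, and hence $\mathbb P(|Z_j|\le b)\ge3/4$.

The function $\phi(z)=\sqrt{b^2+z^2}$ is convex and $1$-Lipschitz, and $\phi''\ge c/b$ on $[-2b,2b]$. Consequently,
$$
\phi(Z_{j+1})\ge\phi(Z_j)+\phi'(Z_j)\,\omega_j-\gamma_j+\frac cb\,\mathbf 1\{|Z_j|\le b,\ \omega_j\le-1\}.
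$$
The conditional mean of $\omega_j$ is nonpositive and $\phi'\le1$, so $\mathbb E[\phi'(Z_j)\omega_j]\ge-\gamma_j$. The event in the indicator has probability at least $3p/4$. Thus
$$
\mathbb E\phi(Z_{j+1})-\mathbb E\phi(Z_j)\ge c/b-2\gamma_j .
$$

Sum this over $0\le j<\lfloor n/m\rfloor$. Every $\mathbb E\phi(Z_j)$ lies in $[b,3b/2]$, and
$$
\sum_j\gamma_j\le\mathbb EW_0-\mathbb EW_n\le C_0+\mathrm{Reg}(n).
$$
We obtain
$$
\frac b2+2\big(C_0+\mathrm{Reg}(n)\big)\ge\frac{c\lfloor n/m\rfloor}{b},
$$
which implies (15).

Finally, $n/f(n)$ is non-decreasing, divergent and at most $\sqrt n$. If $V(n)=o(n^2/f(n)^2)$, then $\Sigma(n)=o(n/f(n))$. When $\mathrm{Reg}(n)=O(f(n))$, the left side of (15) would then be $o(n)$, a contradiction. ∎

### C. Corollaries

Theorem 4 bounds the regret from below on positive rigid instances. For these instances, the absolute value in Theorem 3 can therefore be dropped.

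**Corollary 1.** *Let $f$ be a budget. A policy with regret $O(f(n))$ and $\limsup V(n)/n<\sigma^2$ on almost every rigid instance exists if $J(f)<\infty$. If $J(f)=\infty$, no policy has both properties on any set of rigid instances of positive measure. For*
$$
f(n)=\sqrt n\,\ln n\,(\ln\ln n)^b\qquad(n\text{ large}),
$$
*the first case occurs exactly when $b>3/2$.*

*Proof.* Combine Theorems 2–4. In the example, the terms of $J(f)$ have order $1/(k(\ln k)^{b-1/2})$. ∎

The exceptional null set in Theorem 2 cannot be removed, however large the budget.

**Corollary 2.** *Suppose that a policy has regret $o(n)$ throughout an open set of positive rigid instances. Within that set, the instances with $\limsup V(n)/n<\sigma^2$ form a meagre set.*

*Proof.* Work in a neighborhood on which $A^*$ is fixed. There the instances in question form a countable union of relatively closed sets, each defined by the variance bound in (10).

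If one of these sets had an interior point $\nu$, it would contain a segment $\{\nu_\theta:|\theta|\le\Theta\}$ with $\Theta>0$. Inequality (11) uses only the variance bound, so $z_n(\Theta)-z_n(-\Theta)\ge cn$ for large $n$. But $z_n$ is the regret, and $|z_n|=o(n)$ at both endpoints. This is a contradiction. ∎

**Remark.** For positive instances, Theorems 1 and 4 give an exact criterion: bounded variance is compatible with sublinear weak regret if and only if the instance is improvable.

## VI. Numerical Example

We evaluate the quantities above exactly for scenario S of [1]. It has $K=1$ and five two-state channels, with reward $0.1$ in the bad state and $1$ in the good state.

Channel 3 is the best, with $(p_{01},p_{10})=(0.5,0.1)$. It is good with stationary probability $5/6$, and its second eigenvalue is $0.4$. Thus
$$
\mu^*=0.85,\qquad \sigma^2=0.9^2\cdot\frac5{36}\cdot\frac{1+0.4}{1-0.4}=0.2625 .
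$$

Channel 2 has $(p_{01},p_{10})=(0.8,0.7)$ and is good with stationary probability $8/15$. Consider the two-slot routine that plays channel 3 and moves to channel 2 only if it observes the bad state. Its gain is
$$
0.85+\frac12\cdot\frac16\cdot0.9\,\Big(\frac8{15}-\frac12\Big)=0.8525 .
$$
So the scenario is improvable. A policy that leaves channel 3 in only $o(\sqrt n)$ slots on average has variance at least $(0.2625-o(1))n$. By Theorem 1, PT earns at a higher rate than the genie and has bounded variance. The margin here is small, so the constants will be large, and we make no claim about short horizons.

Now keep only channel 3 and channel 1, whose parameters are $(0.3,0.9)$. The genie is unchanged. However, condition (1) holds, because $\min\{0.5,0.9\}>\max\{0.3,0.1\}$. This instance and all nearby ones are rigid. At almost every nearby instance, a policy with near-logarithmic regret cannot keep $V(n)/n$ below $\sigma^2$ by a fixed margin. Regret $O(n^{2/3})$ permits variance of order $n^{2/3}$, and no smaller order.

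## VII. Conclusion

We have determined the trade-off between weak regret and reward variance for restless channels whose evolution does not depend on sensing. When switching can beat the static genie, a learner can turn part of the surplus into bounded variance, with no knowledge of the dynamics. When it cannot, the genie's variance is optimal almost everywhere until the regret budget makes $J(f)$ finite. Beyond that point the optimal order is $n^2/f(n)^2$.

Our certification step is not computationally efficient, and the constants depend on the instance. We leave open whether the factor $G(n)$ in Theorem 1 can be removed, and what happens when active and passive dynamics differ.
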